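# Between the Best and the Bulk: Instance-Optimal Estimation of Distribution Functionals in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite-armed bandit draws its arm means from an unknown distribution $F$ and reveals them through noisy pulls. Wang, Baharav, Han, Jiao and Tse (2022) asked how many pulls are needed to estimate the average of $F$ between two quantiles, a family that contains the mean, median, trimmed mean and maximum. We determine this number up to constant factors, online and offline, for every pair of quantile levels and every $F$ satisfying a von Mises-type regularity condition. The constants are uniform in the levels, the accuracy $\varepsilon$ and the confidence. Given only the regularity constant, our online algorithm matches a lower bound that holds at each individual $F$. The complexity is the sum of an entropy of the tail of $F$ and a squared logarithm. For the maximum under a tail exponent $\beta$, it is $\Theta(\varepsilon^{-\max(\beta,2)})$ if $\beta\ne2$, and $\Theta(\varepsilon^{-2}\log\frac1\varepsilon\log\log\frac1\varepsilon)$ if $\beta=2$.

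## 1 Introduction

In an infinite-armed bandit (Berry et al., 1997), a learner repeatedly chooses between pulling an old arm and drawing a new one, whose mean is sampled from $F$. Wang et al. (2022) studied the estimation of functionals of $F$ in this model. Their main theorem gives an elimination algorithm for every *indicator-based* functional, that is, the average of $F$ over an interval $S$ between two quantiles. Its expected cost is

$$O\Big(n\,\mathbb E\Big[\min\Big(m,\frac{\log(n/\delta)}{\operatorname{dist}(X,\partial S)^2}\Big)\Big]\Big),\tag{1}$$

where $n$ and $m$ must be computed from prior information about $F$. They evaluate (1) for four functionals and state lower bounds that match up to logarithms and arbitrarily small powers of $\varepsilon$.

What is the complexity of the other members of the family, such as an extreme quantile or the mean of the best few arms? Which logarithms are necessary? Can the optimum be reached without knowing the shape of $F$?

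We answer these questions with one formula for each sampling model, given in (2) below. Table 1 evaluates the formulas for power-law tails.

| Functional | Offline | Online | Online bound (1) |
|---|---|---|---|
| Mean | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Trimmed mean | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\tilde O(\varepsilon^{-2.5})$ |
| Median | $\varepsilon^{-3}$ | $\varepsilon^{-2}L^2$ | $\tilde O(\varepsilon^{-2.5})$ |
| Maximum, $\beta\neq2$ | $\varepsilon^{-2-\beta}$ | $\varepsilon^{-\max(\beta,2)}$ | $\varepsilon^{-\max(\beta,2)}L$ |
| Maximum, $\beta=2$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}L\log L$ | $\varepsilon^{-2}L^2$ |
| Upper $p$-quantile | $\varepsilon^{-3}p^{1/\beta-1}$ | $\varepsilon^{-2}\big(\Gamma_p+\log^2(p^{1/\beta}/\varepsilon)\big)$ | not evaluated |
| Mean of top $p$ fraction | $\varepsilon^{-2}p^{-1}$ | $\varepsilon^{-2}\Gamma_p$ | not evaluated |

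**Table 1.** Complexities when the mass within $h$ of the maximum is of order $h^\beta$. The offline and online columns, multiplied by $\log(1/\delta)$, are tight up to constants. Here $L=\log(1/\varepsilon)$ and $\varepsilon^\beta\le p\le0.1$. The factor $\Gamma_p$ equals $1$, $\log\frac1p\log\log\frac1p$ and $p^{2/\beta-1}$ for $\beta<2$, $\beta=2$ and $\beta>2$, respectively.

The online formula separates two tasks. The learner must first *find* arms in the relevant part of the tail. This costs an entropy, which accounts for the iterated logarithm at $\beta=2$. It must then *resolve* the boundary of $S$ across a range of scales, which costs the square of their number. The offline formula is $\varepsilon^{-2}$ divided by the mass near $S$.

Section 2 sets up the problem, Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

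### 1.1 Related works

For a fixed interior level, better rates than (1) are known in nested simulation. Giles and Haji-Ali (2019) estimate a tail probability at cost $O(\varepsilon^{-2}L^2)$, combine this with root-finding for quantiles, and estimate conditional value-at-risk at cost $O(\varepsilon^{-2})$. Crépey et al. (2024) give an adaptive stochastic approximation scheme for quantiles. We do not claim the fixed-level upper rates for the median and trimmed mean as new. Dewasurendra (2026a,b), as summarized by Nguyen (2027), obtains worst-case rates for fixed kinked functions and fixed quantile weights of bounded variation. Nguyen (2027) treats further convex penalties. Those works already use multiscale alternatives, screening by distance and a search for a threshold. Our bounds hold at each regular $F$, and uniformly as $S$ shrinks or moves to the end of the support.

For finding a nearly best arm with $n$ pulls at $\beta=2$, Carpentier and Valko (2015) bound the simple regret between $n^{-1/2}$ and $n^{-1/2}\log n$, up to iterated logarithms. They conjecture a lower bound of $(\log n/n)^{1/2}$. Corollary 2 proves a larger one for Gaussian rewards.

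Our entropy is a population version of the gap entropy of Chen and Li (2016). Their conjecture for finitely many arms was studied by Chen, Li and Qiao (2017), and proved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). We borrow from this line the allocation of error across scales and the idea of counting stopping windows. An additional difficulty here is that good arms can be replaced, so an algorithm may discard nearly all of them.

We also use antithetic multilevel differences (Giles and Haji-Ali, 2019), random levels (Rhee and Glynn, 2015), Russian roulette (Kahn, 1955), and the reduction of an adaptive experiment to one arm (Lee and Valiant, 2021).

## 2 Problem formulation

The arm means $X_1,X_2,\dots$ are i.i.d. from $F$. A pull of arm $i$ returns $X_i$ plus independent $\mathcal N(0,1)$ noise, and $M$ is the total number of pulls. An *online* algorithm samples and stops adaptively. An *offline* algorithm draws all its pull counts, which may be unequal, before seeing any reward. An algorithm is $(\varepsilon,\delta)$-PAC on $F$ if its output is within $\varepsilon$ of $g(F)$ with probability at least $1-\delta$.

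**Definition 1** (Wang et al., 2022). For $0\le\alpha_1\le\alpha_2\le1$, let $q_i=F^{-1}(\alpha_i)$, $S=[q_1,q_2]$ and $g(F)=\mathbb E[X\mid X\in S]$. If $\alpha_1=\alpha_2$, then $g(F)=q_1$.

We write $p_i=1-\alpha_i$. Negating the rewards if necessary, we assume $\alpha_1+\alpha_2\ge1$.

**Assumption 1** ($K$-regularity, $K\ge2$). $F$ has a density $f$ and support $[a,b]\subset[-K,K]$. There is a point $x_0$ such that $x_0-a$, $b-x_0$, $F(x_0)$ and $1-F(x_0)$ are all at least $1/K$, and

$$\frac{(x-a)f(x)}{F(x)}\in\Big[\frac1K,K\Big]\ \text{ on }(a,x_0),\qquad \frac{(b-x)f(x)}{1-F(x)}\in\Big[\frac1K,K\Big]\ \text{ on }(x_0,b).$$

This covers Beta laws, densities bounded above and below on an interval, and tails whose exponent changes from scale to scale. The density need not be continuous.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$. We assume $\varepsilon\le\varepsilon_0(K)$ and $\delta\le0.1$.

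Describe the upper tail by

$$v(h)=\mathbb P(X\ge b-h),\qquad h_j=2^{-j},\qquad v_j=v(h_j),\qquad \lambda_j=4^jv_j,$$

and define its entropy cost

$$H_k=\sum_{j=0}^k\lambda_j\log\frac{e(\lambda_0+\dots+\lambda_k)}{\lambda_j}.$$

The functional enters through its depth $d$ and width $w$:

$$d=\max(\varepsilon,b-q_1),\qquad w=\max(\varepsilon,q_2-q_1),\qquad J=\max(0,\lfloor\log_2(1/d)\rfloor),\qquad \Gamma=H_J/\lambda_J\ge1.$$

The two complexities are

$$\boxed{\;N_{\rm on}=\frac{\Gamma+\log^2(d/w)}{\varepsilon^2},\qquad N_{\rm off}=\frac{d}{\varepsilon^2\,w\,v(d)}.\;}\tag{2}$$

If $v(h)\asymp h^\beta$, then $\lambda_j\asymp2^{(2-\beta)j}$. Hence $\Gamma$ has order $1$, $(J+1)\log(J+2)$ or $d^{2-\beta}$ for $\beta<2$, $\beta=2$ or $\beta>2$, respectively. This gives Table 1.

## 3 Offline and online algorithms

**Theorem 1** (Offline complexity). *Given $d$ and $v(d)$ up to constant factors, an offline algorithm is $(\varepsilon,\delta)$-PAC on every $K$-regular $F$ with those values, and has $\mathbb E M\lesssim N_{\rm off}\log(1/\delta)$.*

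**Theorem 2** (Online complexity). *An online algorithm with inputs $K,\alpha_1,\alpha_2,\varepsilon,\delta$ is $(\varepsilon,\delta)$-PAC on every $K$-regular $F$, and has $\mathbb E M\lesssim N_{\rm on}\log(1/\delta)$.*

Both theorems also hold for 1-sub-Gaussian noise whose law depends on the arm. Their common estimator has two stages.

### 3.1 Locating the tail

The first stage approaches $b$ one scale at a time. It learns the tail masses along the way and uses them to screen arms at the next scale. In the lemma below, the online *cost* is the expected number of pulls in estimates begun before the first inaccurate estimate.

**Lemma 1.** *With probability $1-O(\delta)$, an online procedure returns $J',y_*$ and $\hat v_0,\dots,\hat v_{J'}$ such that*

$$h_{J'}\asymp d,\qquad |y_*-b|\le h_{J'},\qquad \hat v_j\asymp v_j.$$

*Its cost is $O(\Gamma d^{-2}\log\frac1\delta)$. Given $d$ and $v(d)$ up to constants, an offline procedure returns such $J',y_*$ using $O(d^{-2}v(d)^{-1}\log\frac1\delta)$ pulls, divided equally among its arms.*

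### 3.2 The meta algorithm

The second stage uses the ramp averages

$$R(y,\rho)=\frac1\rho\int_y^{y+\rho}(1-F(x))\,dx .$$

**Algorithm 1.** Let $c_*,c$ be small constants.

1. Run Lemma 1. If $h_{J'}\le\varepsilon/c_*$, return $y_*$. Otherwise use the surrogates $J=J'$, $d=h_{J'}$ and $w=\max\{\varepsilon,d(\alpha_2-\alpha_1)/p_1\}$ from here on.
2. If $w\le c_*d$, call the problem *narrow* and put $\theta=1$. Otherwise call it *wide* and put $\theta=1/K$.
3. For $i=1,2$, start from the interval $I=[y_*-Cd,y_*+Cd]$, where $C\ge3$ is large enough that $I\supset S$. While $|I|>\varepsilon$, do the following.
   - Write the middle fifth of $I$ as $[y,y+\rho]$.
   - Estimate $R(y,\rho)$ within $\gamma p_1$, with failure probability $\delta\min(\rho/w,w/\rho)$. Here $\gamma=c\rho/d$ if the problem is narrow and $\rho\ge w$, and $\gamma=(\varepsilon/d)(w/\rho)^{1-\theta/4}$ otherwise.
   - Delete the left fifth of $I$ if the estimate is at least $p_i$. Otherwise delete the right fifth.

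   Let $\hat q_i$ be the final midpoint.
4. If $w=\varepsilon$, return $\hat q_1$. Otherwise put $z=\max(\hat q_1,\hat q_2)+w$. Obtain estimates $\hat R_i$ of $R(\hat q_i,z-\hat q_i)$ within $\varepsilon p_1/d$, with failure probability $\delta$. Return

$$\frac{p_1\hat q_1+(z-\hat q_1)\hat R_1-p_2\hat q_2-(z-\hat q_2)\hat R_2}{\alpha_2-\alpha_1}.$$

Call $(y,\rho)$ *admissible* if $|y-b|+\rho\lesssim d$ and, in the narrow case, both $y$ and $y+\rho$ lie within $6\max(\rho,w)$ of $S$. Put $\Lambda(\rho)=1+\log^+(d/\rho)$ in the narrow case and $\Lambda(\rho)=(d/\rho)^{1-\theta}$ in the wide case.

**Lemma 2.** *Suppose Step 1 succeeded, $(y,\rho)$ is admissible and $\gamma\lesssim1$. Then $R(y,\rho)$ can be estimated within $\gamma p_1$, with failure probability $\delta'\le0.1$, at expected cost*

$$O\Big(\frac{\Gamma+\Lambda(\rho)^2}{\gamma^2d^2}\log\frac1{\delta'}\Big)\ \text{ online},\qquad O\Big(\frac{(\rho/d)^\theta}{\gamma^2\rho^2p_1}\log\frac1{\delta'}\Big)\ \text{ offline}.$$

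*The offline design does not depend on $y$, and needs $\rho$ only up to a constant factor.*

Appendix B proves both lemmas and both theorems.

## 4 Lower bounds via single-arm information

The lower bounds apply even to an algorithm designed for two known distributions. Below, $\mathcal W_p$ denotes the Wasserstein distance.

**Theorem 3** (Instance-wise lower bounds). *Let $F$ be $K$-regular. For each sampling model there is a $2K$-regular $F'$ with $\mathcal W_\infty(F,F')\lesssim\varepsilon$ for which the following holds. Every algorithm that is $(\varepsilon,\delta)$-PAC on both $F$ and $F'$ satisfies*

$$\mathbb E_FM\gtrsim N_{\rm on}\log(1/\delta)\ \text{ online},\qquad \mathbb E_FM\gtrsim N_{\rm off}\log(1/\delta)\ \text{ offline}.$$

The alternative $F'$ has the same $d$ and $v(d)$ as $F$ up to constants. The side information in Theorem 1 therefore does not evade this bound.

For a bounded stopping time $\tau\ge0$ of one arm's rewards, let $\mathrm{KL}_\tau(G\|G')$ be the divergence between the stopped observations when the mean is drawn from $G$ and from $G'$. Write $\mathbb P_x$ when the mean is $x$.

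**Lemma 3.** *Suppose $|g(F)-g(F')|>2\varepsilon$, and $\mathrm{KL}_\tau(F\|F')\le\eta\,\mathbb E_F\tau$ for all bounded $\tau$. Then every algorithm that is $(\varepsilon,\delta)$-PAC on both has $\mathbb E_FM\ge\log(1/\delta)/(2\eta)$.*

### 4.1 Lower bounds via tail entropy

The key inequality gives the price of keeping a top arm under observation.

**Lemma 4.** *If $|x_*-b|\lesssim h_k$, then every bounded stopping time satisfies*

$$\mathbb E_F\tau\gtrsim H_k\,\mathbb P_{x_*}(\tau\ge4^k).$$

Quickly rejecting arms at distance $h_j$ from the top risks rejecting a top arm near time $4^j$. These risks add over $j$, and their best allocation gives the entropy. The inequality is linear in the survival probability, so accepting a small survival probability saves nothing.

### 4.2 Lower bounds for maximum estimation

For the maximum, no density is needed. The following class is defined by the tail condition of Wang et al., imposed on a fixed neighborhood of $b$.

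**Corollary 1.** *Fix $\beta>0$, $0<c_1<c_2$ and $t_0>0$ with $c_2t_0^\beta\le1$. Consider all $F$ with $|b|\le1$ and $c_1t^\beta\le v(t)\le c_2t^\beta$ for $0<t\le t_0$. Up to constants depending on these parameters, the minimax complexities of estimating the maximum are those of Table 1, multiplied by $\log(1/\delta)$.*

**Corollary 2.** *Let $F$ be regular with $v(h)\asymp h^2$. For large $n$, any algorithm using $n$ pulls, even one that knows $F$, recommends an arm with mean below $b-c\sqrt{\log n\log\log n/n}$ with probability at least $1/2$.*

### 4.3 Comparison with the earlier lower bounds

Wang et al. state an online lower bound of $\varepsilon^{-5/2+o(1)}$ for the median. Their two hard distributions satisfy Assumption 1, so Theorem 2 distinguishes them with $O(\varepsilon^{-2}L^2)$ pulls. Their proof charges each heavily sampled arm the unconditional divergence between the two distributions. Adaptive selection invalidates that step, because such arms can be concentrated where the distributions differ.

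Their lower bounds for the trimmed mean use distribution functions that differ by $O(\varepsilon)$ on an interval of length $O(\sqrt\varepsilon)$. The two trimmed means therefore differ by only $O(\varepsilon^{3/2})$, which is less than the separation required.

## 5 Conclusion

Formula (2) gives the online and offline complexity of every indicator-based functional at every regular distribution. Its constants depend on $K$, and we have not optimized them. Assumption 1 is global, whereas Wang et al. use local smoothness for interior quantiles, so the two classes are not nested. Smoothness can lower the offline cost of a quantile (Giles and Haji-Ali, 2019). Unbounded supports and interior gaps remain outside our analysis.

## References

- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Berry, D., Chen, R., Zame, A., Heath, D., and Shepp, L. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* 25.
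- Carpentier, A. and Valko, M. (2015). Simple regret for infinitely many armed bandits. *ICML*.
- Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv preprint.
- Chen, L. and Li, J. (2016). Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*.
- Chen, L., Li, J., and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.
- Crépey, S., Frikha, N., Louzi, A., and Spence, J. (2024). Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.
- Dewasurendra, P. (2026a). When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint.
- Dewasurendra, P. (2026b). The price of a kink: optimal estimation of nested expectations. Preprint.
- Giles, M. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7.
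- Kahn, H. (1955). Use of different Monte Carlo sampling techniques. RAND.
- Lee, J. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Nguyen, S. P. (2027). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Wang, Y., Baharav, T., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*; arXiv:2211.01743.
- Yao, J., Zhao, J., and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## Appendix A. Auxiliary results

**Lemma 5.** *Let $F$ be $K$-regular.*

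*(a) For $0<h\le h'\lesssim1$, $(h'/h)^{1/K}\lesssim v(h')/v(h)\lesssim(h'/h)^K$. The upper bound holds for all $h'\ge h$.*

*(b) For $h\lesssim r\lesssim1$, an interval of length $h$ within $O(r)$ of $b$ has mass $O(v(r)(h/r)^{1/K})$.*

*(c) If $F(x)\ge1/3$ and $r=b-x>0$, then $f\asymp v(r)/r$ within distance $cr$ of $x$.*

*(d) If $r=b-q_1>0$, then $\alpha_2-\alpha_1\asymp v(r)(q_2-q_1)/r$. If also $p_2\ge p_1/2$, then $f\asymp v(r)/r$ within distance $cr$ of $S$.*

*Proof.* (a) The derivative of $\log v$ with respect to $\log h$ lies in $[1/K,K]$ for $h<b-x_0$, and $v\asymp1$ beyond that point. The same argument applies at $a$.

(b) To the right of $x_0$, we have $f(b-t)\lesssim v(r)r^{-1/K}t^{1/K-1}$ for $t\lesssim r$. This bound decreases in $t$, so it suffices to integrate it over $(0,h)$. If the interval meets $(a,x_0)$, then $r\asymp1$, and we also use $f(a+t)\lesssim t^{1/K-1}$.

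(c) The condition gives $x-a\gtrsim1$. Nearby points to the right of $x_0$ have $f\asymp v(r)/r$ by (a). If a nearby point is to the left of $x_0$, then $r\asymp1$ and $f\asymp1$ there.

(d) If $p_2\ge p_1/2$, then $\alpha_1\ge p_2\ge(1-\alpha_1)/2$, so $\alpha_1\ge1/3$. By (a), $b-x\asymp r$ on $S$, and (c) applies. Otherwise $\alpha_2-\alpha_1\asymp p_1=v(r)$, and (b) gives $q_2-q_1\asymp r$. ∎

For a finite index set $\mathcal I$, define

$$H(\mathcal I)=\min\Big\{\sum_{j\in \mathcal I}\lambda_j\ell_j:\ \sum_{j\in \mathcal I}e^{1-\ell_j}\le1\Big\}.\tag{3}$$

By Gibbs' inequality, the minimizer is $\ell_j=\log(e\sum_{i\in\mathcal I}\lambda_i/\lambda_j)$. Thus $H_k=H(\{0,\dots,k\})$. The function $H$ is monotone in $\mathcal I$, and changes by a bounded factor if every $\lambda_j$ does.

Feasible $\ell_j$ are at least 1. Adding $\log2$ to each shows that

$$H(\mathcal I\cup \mathcal I')\le2H(\mathcal I)+2H(\mathcal I').\tag{4}$$

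Consequently, for $k\le J$,

$$H_k\le H_{k+1}\le10H_k,\qquad H_J\lesssim2^{(2-1/K)(J-k)}H_k.\tag{5}$$

The first bound uses $\lambda_{k+1}\le4\lambda_k\le4H_k$. For the second, take $\ell_j=2+J-j$ on $k<j\le J$ and use $\lambda_j\lesssim2^{(2-1/K)(j-k)}\lambda_k$.

In particular, changing $\varepsilon$, $d$ or $w$ by a bounded factor changes both quantities in (2) by a bounded factor.

## Appendix B. Proofs of upper bounds

Dividing rewards by $K$ changes only constants, so assume $|b|\le1$. We prove error $O(\varepsilon)$ with probability $1-O(\delta)$, and rescale the inputs at the end.

We use two elementary facts. First, suppose $\mathbb EU^2\le V$ and one copy of $U$ has expected cost $T$. The median of means estimates $\mathbb EU$ within $t$, with failure probability $\delta$, at expected cost

$$O\big((1+V/t^2)\,T\log(1/\delta)\big).\tag{6}$$

Second, suppose $\Delta\ge0$ and $\mathbb P(\Delta\le sh)\lesssim s^K\mu$ for all $s\ge1$. Summing over shells of width $h$ gives

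$$\mathbb E\big[(1+\Delta/h)^{K+2}e^{-c\Delta^2/h^2}\big]\lesssim\mu.\tag{7}$$

### B.1 An unbiased filter

The filter takes a center $y$, a depth $k$, and numbers $\ell_0,\dots,\ell_k\ge1$ with $\sum e^{-\ell_j}\lesssim1$. Put $\kappa=2^{-K-2}$.

Draw an arm and give it weight $W=1$. In round $j=0,\dots,k$, take $\lceil C4^j\ell_j\rceil$ fresh pulls. If their mean is more than $2h_j$ from $y$, discard the arm with probability $1-\kappa$ and set $W=0$; if it is kept, divide $W$ by $\kappa$. Choose $C$ so that the round's mean has error exceeding $h_j$ with probability at most $\kappa e^{-\ell_j}$.

**Lemma 6.** *We have $\mathbb E[W\mid X]=1$ and $\mathbb E[W^2\mid X]\lesssim(1+|X-y|/h_k)^{K+2}$. Suppose that $\mathbb P(|X-y|\le3h_j)\lesssim\mu_j$, that $\mu_0\asymp1$, and that $\mu_j\gtrsim2^{-K(j-i)}\mu_i$ for $i\le j$. Then $\mathbb P(W\ne0)\lesssim\mu_k$, and the expected cost is $O(\sum_{j\le k}4^j\ell_j\mu_j)$.*

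*Proof.* Given $X$, the weight is a product of independent factors of mean one. Factor $j$ has second moment at most $1+e^{-\ell_j}$ if $|X-y|\le h_j$, and at most $1/\kappa$ otherwise. The latter case occurs for at most $1+\log_2^+(|X-y|/h_k)$ indices. This proves the moment bounds.

If $|X-y|>3h_j$, the arm survives round $j$ with probability at most $2\kappa$. Split according to the last $i\le j$ with $|X-y|\le3h_i$. The probability of surviving through round $j$ is then at most a constant times

$$(2\kappa)^{j+1}+\sum_{i\le j}\mu_i(2\kappa)^{j-i}\lesssim\mu_j.$$

Round $j\ge1$ is therefore reached with probability $O(\mu_{j-1})=O(\mu_j)$. ∎

Below, all pulls made after filtering are fresh and are taken only if $W\ne0$. Given $X$, they are independent of $W$.

### B.2 Proof of Lemma 1

Start with $y_0=0$ and $\hat v_0=1$. We maintain the invariant

$$|y_j-b|\le h_j,\qquad A^{-1}\le\hat v_i/v_i\le A\quad(i\le j).$$

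**One stage.** Write $h=h_j$ and $\Delta=b-X$. Let $\bar Y$ be the mean of $B4^j$ pulls of a new arm, where $B\ge128$ is an integer constant, and put $P(z)=\mathbb P(\bar Y\ge z)$. The noise tail bound, Lemma 5(a) and (7) give constants $c',C'$, independent of $A$ and $B$, such that

$$\begin{aligned}
P(z)&\le C'v_j&&(z\ge b-3h),\\
P(z)&\ge v(h/8)/2\ge c'v_j&&(z\le b-h/4),\\
P(z)&\le e^{-B/32}\,\mathbb Ee^{-\Delta^2/(2h^2)}\le C'e^{-B/32}v_j&&(z\ge b+h/4).
\end{aligned}$$

Put $t=c'\hat v_j/(2A)$, so that $c'v_j/(2A^2)\le t\le c'v_j/2$. Estimate $P$ within $t/2$ at the thirteen points $y_j+(h/4)\{-8,\dots,4\}$, with total failure probability $\delta_j$. Let $y_{j+1}$ be the largest point whose estimate is at least $t$. Let $\hat v_{j+1}$ be the estimate at the leftmost point.

If the estimates are accurate, $\hat v_{j+1}/v_j\in[3c'/4,C'+c']$. Since $v_{j+1}\asymp v_j$, we can fix $A$ to preserve the second part of the invariant. Next fix $B$ so that $C'e^{-B/32}<c'/(4A^2)$. Every grid point at most $b-h/4$ then passes, and no point at least $b+h/4$ passes. Hence $|y_{j+1}-b|\le h/2$.

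To obtain the estimates online, use the filter with center $y_j$ and depth $j$. Take the $\ell_i$ that minimize (3) for the values $4^i\hat v_i$. The variable $W\mathbf 1\{\bar Y\ge z\}$ has mean $P(z)$ and, by (7), second moment $O(v_j)$. Lemma 6 with $\mu_i=v_i$ bounds its cost by $O(H_j)$. By (6), the stage costs $O((H_j/v_j)\log(1/\delta_j))$.

**Stopping.** Stop at the first index $J'$ with $h_{J'}\le\varepsilon$ or $\hat v_{J'}\le p_1$. Before that, use

$$\delta_j=\delta\max(\varepsilon/h_j,\ p_1/\hat v_j).$$

Since $p_1=v(b-q_1)$, the invariant and Lemma 5(a) give $h_{J'}\asymp d$.

Along any history satisfying the invariant, $\sum_j\delta_j\lesssim\delta$, because both terms are bounded by geometric series. The probability of a first failure is therefore $O(\delta)$. Also $\delta_j\gtrsim\delta(d/h_j)^K$, $H_j\lesssim H_J$ and $v_j\gtrsim v_J2^{(J-j)/K}$. Summing the stage costs gives

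$$O\big((H_J/v_J)\log(1/\delta)\big)=O\big(\Gamma d^{-2}\log(1/\delta)\big).$$

**Offline version.** Fix $J'$ from the given approximation of $d$, omit the filter, and take $\delta_j=\delta2^{j-J'}$. Stage $j$ needs $O(v_j^{-1}\log(1/\delta_j))$ arms. It suffices to allocate $C2^{-(J'-j)/K}v(d)^{-1}\log(1/\delta_j)$ arms in advance. These numbers sum to $O(v(d)^{-1}\log(1/\delta))$, and $B4^{J'}$ pulls of each arm suffice. ∎

This proof uses only Lemma 5(a), $v(1)\gtrsim1$ and the bound on $|b|$.

If Step 1 of Algorithm 1 returns, then $d\lesssim\varepsilon$ and its error is $O(\varepsilon)$. Otherwise, for small $c_*$, the true depth equals $b-q_1$, so $p_1\asymp v(d)$. By Lemma 5(d), the surrogate $w$ is comparable to the true width.

### B.3 Proof of Lemma 2

Let $\psi(x)=\min\{1,(x-y)_+/\rho\}$, so that $R(y,\rho)=\mathbb E\psi(X)$. Choose $m\ge J$ with $h_m\asymp\rho$. Put

$$\mu_k=\begin{cases}v_k,&k<J,\\ p_1(h_k/d)^\theta,&J\le k\le m,\\ \mu_m(h_k/h_m)^{1/K},&k>m.\end{cases}$$

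Let $\Delta$ be the distance from $X$ to $\{y,y+\rho\}$. We claim that

$$\mathbb P(\Delta\le sh_k)\lesssim s^K\mu_k\qquad(s\ge1,\ k\ge0).\tag{8}$$

Since $\mu_k\gtrsim2^{-K(k-i)}\mu_i$ for $i\le k$ and $\mu_0\asymp1$, it suffices to check $s=1$. For $k\le J$, use Lemma 5(a). For $k>J$, Lemma 5(b) suffices in the wide case, and also when $\rho>c_*d$. In the remaining case, both $y$ and $y+\rho$ are within $6c_*d$ of $S$. For small $c_*$, Lemma 5(d) then gives mass $O(p_1h_k/d)\lesssim\mu_k$.

**Levels.** At level $k\ge J$, take $4^k$ pulls with mean $\bar Y$. Put $D_J=\psi(\bar Y)$. For $k>J$, let $\bar Y^{(1)},\dots,\bar Y^{(4)}$ be the means of the four quarters, and put

$$D_k=\psi(\bar Y)-\frac14\sum_{i=1}^4\psi(\bar Y^{(i)}).$$

The expectations telescope, so $\sum_{k\ge J}\mathbb ED_k=R(y,\rho)$.

For $k>J$, let $\xi=\max_i|\bar Y^{(i)}-X|$. Then $|D_k|\le\min(1,2\xi/\rho)$. Moreover $D_k=0$ if $\xi<\Delta$, since all the means then lie on one affine piece of $\psi$. Therefore

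$$\mathbb E[D_k^2\mid X]\lesssim\min(1,h_k/\rho)^2e^{-c\Delta^2/h_k^2}.$$

This also holds for $k=J$, because $X\le b$ and $|y-b|+\rho\lesssim h_J$.

Online, precede level $k$ by a filter with center $y$ and depth $k'=\min(k,m)$. For $j\le J$, use the $\ell_j$ minimizing (3) with the estimated masses. For $J<j\le k'$, use $\ell_j=1+k'-j$.

We have $|X-y|\le\Delta+\rho$ and $\rho\lesssim h_{k'}$. Thus Lemma 6, (7) and (8) bound the second moment and expected cost of $WD_k$ by constant multiples of

$$V_k=\min(1,h_k/\rho)^2\mu_k,\qquad T_k=H_J+4^k\mu_{k'}.$$

For the cost, we used that $4^j\mu_j$ grows geometrically on $J\le j\le m$. The algorithm knows $V_k$ and $T_k$ up to constants.

Since $H_J\asymp\Gamma p_1/d^2$,

$$\Sigma:=\sum_{k\ge J}\sqrt{V_kT_k}\lesssim\sqrt{H_Jp_1}+\sum_{k=J}^m\frac{\mu_k}{h_k}+\sum_{k>m}\frac{\sqrt{\mu_k\mu_m}}\rho\lesssim\frac{p_1}d\big(\sqrt\Gamma+\Lambda(\rho)\big).$$

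Offline, take $W=1$ and $T_k=4^k$. The sum is then dominated by levels near $m$, so $\Sigma\lesssim\sqrt{\mu_m}/\rho$.

**Combining levels.** Draw level $k$ with probability $\pi_k\propto\sqrt{V_k/T_k}$ and return $WD_k/\pi_k$. This is unbiased; absolute convergence follows from $\sum\sqrt{V_k}<\infty$. Its second moment bound $V=\sum V_k/\pi_k$ and its cost bound $T=\sum\pi_kT_k$ satisfy $VT=\Sigma^2$.

Also $V\gtrsim p_1\gtrsim(\gamma p_1)^2$. Hence (6) gives cost $O(\Sigma^2(\gamma p_1)^{-2}\log(1/\delta'))$, which is the claimed bound in both models. ∎

### B.4 Proofs of Theorems 1 and 2

**Correctness.** The failure probabilities in Algorithm 1 sum to $O(\delta)$. Suppose all estimates are accurate. Following Rockafellar and Uryasev (2000), define

$$\Phi_i(x)=p_ix+\mathbb E(X-x)_+.$$

This function is convex and is minimized at $q_i$. Moreover,

$$\Phi_1(q_1)-\Phi_2(q_2)=(\alpha_2-\alpha_1)g(F).$$

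The mean slope of $\Phi_i$ on $[y,y+\rho]$ is $p_i-R(y,\rho)$. If the left fifth is deleted, that slope is at most $\gamma p_1$. By convexity, $\Phi_i'\le\gamma p_1$ throughout the deleted part, so $\min_I\Phi_i$ increases by at most $\rho\gamma p_1$. The same holds for a deletion on the right.

In the narrow case with $\rho\ge w$, the point $q_i$ is never deleted. Indeed, if it is in the left fifth, Lemma 5(d) gives

$$p_i-R(y,\rho)\ge F(q_i+\rho)-F(q_i)\gtrsim p_1\rho/d.$$

For small $c$, the estimate is then below $p_i$. The right fifth is symmetric. All later intervals lie within $5w$ of $q_i$.

It follows that every query is admissible. Every query also has $\gamma\lesssim1$, because $\varepsilon/5<\rho\lesssim d$. If $w=\varepsilon$, the problem is narrow and $\hat q_1$ has error $O(\varepsilon)$.

Otherwise $\alpha_2-\alpha_1=p_1w/d$. All steps that can delete $q_i$ have $\rho\lesssim w$, and their total loss is at most

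$$\sum_\rho\rho\gamma p_1=\frac{\varepsilon p_1w}d\sum_\rho(\rho/w)^{\theta/4}\lesssim\varepsilon(\alpha_2-\alpha_1).$$

On the final interval, $|\Phi_i'|\lesssim p_1w/d$. This follows from Lemma 5(d) in the narrow case and from Lemma 5(a) in the wide case. Thus

$$\Phi_i(\hat q_i)-\Phi_i(q_i)\lesssim\varepsilon(\alpha_2-\alpha_1).$$

The numerator in Step 4 estimates $\Phi_1(\hat q_1)-\Phi_2(\hat q_2)$. Since $z-\hat q_i\asymp w$, its error is $O(w\varepsilon p_1/d)$. The output therefore has error $O(\varepsilon)$.

**Cost.** Apart from a factor $O(\log(1/\delta)+|\log(\rho/w)|)$, Lemma 2 gives the following costs.

| Query | Online | Offline |
|---|---|---|
| Narrow, $\rho\ge w$ | $\rho^{-2}(\Gamma+\Lambda(\rho)^2)$ | $d/(p_1\rho^3)$ |
| Other steps, and Step 4 | $\varepsilon^{-2}(\rho/w)^{2-\theta/2}(\Gamma+\Lambda(\rho)^2)$ | $\varepsilon^{-2}p_1^{-1}(d/w)^{2-\theta}(\rho/w)^{\theta/2}$ |

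The values of $\rho$ form a geometric sequence, and every sum is dominated by $\rho\asymp w$. In the wide case, this uses $w\asymp d$ and $(\rho/w)^{2-\theta/2}\Lambda(\rho)^2\asymp(\rho/w)^{3\theta/2}$. In both cases, $(d/w)^{2-\theta}\asymp d/w$.

Adding the cost of Lemma 1 gives $O(N_{\rm on}\log\frac1\delta)$ and $O(N_{\rm off}\log\frac1\delta)$. Offline, the sequence of scales and accuracies is fixed in advance, and Step 4 can be designed for $\rho\asymp w$. This proves Theorem 1.

**Cost after a failure.** After rescaling its inputs, the online procedure returns a wrong answer with probability at most $\delta$. By Markov's inequality, it stops within $CN_{\rm on}\log(1/\delta)$ pulls with probability at least $0.8$. A run whose next step is undefined simply idles.

As in Chen and Li (2015), interleave independent copies $i=1,2,\dots$. Give copy $i$ confidence parameter $\delta2^{-i}$ and one of every $2^i$ pulls, and return the first answer. The error probability is at most $\delta$, and

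$$\mathbb EM\lesssim N_{\rm on}\sum_{i\ge1}(0.2)^{i-1}2^i\log(2^i/\delta)\lesssim N_{\rm on}\log(1/\delta).$$

This proves Theorem 2. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 3

Assume $\mathbb E_FM<\infty$ and truncate the algorithm after $n$ pulls. The log-likelihood ratio of the transcript is the sum of the log-likelihood ratios of the individual arms. Given the internal randomness and the reward sequences of all other arms, the number of pulls of one arm is a bounded stopping time of its own rewards. The transcript divergence is therefore at most $\eta\,\mathbb E_FM$.

Consider the event that the algorithm has stopped with an answer within $\varepsilon$ of $g(F)$. Its probability is at most $\delta$ under $F'$, and tends to at least $1-\delta$ under $F$. Data processing gives

$$\eta\,\mathbb E_FM\ge(1-\delta)\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).\qquad∎$$

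### C.2 Proof of Lemma 4

Write $\mathbb P=\mathbb P_{x_*}$, $E_j=\{\tau\ge4^j\}$ and $u_j=\mathbb P(E_j)$.

**Selecting scales.** We may replace $k$ by an index maximizing $H_ju_j$ over $j\le k$. Assume $u:=u_k>0$, and put

$$\mathcal I=\{j\le k:H_j\ge H_k/4\}=\{j_0,\dots,k\}.$$

By (4), $H(\mathcal I)\ge H_k/4$. Maximality and (5) give, for $j\in\mathcal I$ and $i\le j$,

$$u\le u_j\le4u,\qquad u_i\le4\cdot10^{j-i}u_j.\tag{9}$$

**Surviving paths are typical.** Let $\xi_t$ be the sum of the first $t$ rewards minus $tx_*$. For $i\ge1$, the increment $\xi_{4^i}-\xi_{4^{i-1}}$ is independent of $E_{i-1}$ and has $L^4$ norm $O(2^i)$. For $i=0$, use $\xi_1$ and the deterministic event $E_0$. Hölder's inequality and (9) give

$$\mathbb E[|\xi_{4^j}|\mathbf 1_{E_j}]\lesssim\sum_{i\le j}2^i10^{(j-i)/4}u_j\lesssim2^ju_j\qquad(j\in\mathcal I),$$

since $10^{1/4}<2$. Hence $G_j=E_j\cap\{|\xi_{4^j}|\le C2^j\}$ has probability at least $u_j/2$ for a suitable $C$.

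**Rejecting an inferior arm risks a top arm.** Fix $j\in\mathcal I$. For $x\in[b-h_j,b]$, we have $|x-x_*|\lesssim2^{-j}$. The likelihood ratio

$$Z_t=\exp\big((x-x_*)\xi_t-(x-x_*)^2t/2\big)$$

therefore satisfies $Z_{4^j}\asymp1$ on $G_j$. Thus $\mathbb P_x(G_j)\ge cu$. Define

$$m_j=\inf_{x\in[b-h_j,b]}\mathbb E_x\tau,\qquad s_j=\frac{m_j}{4^ju}\ge c.$$

Choose $x$ in this interval with $\mathbb E_x\tau\le2m_j$, and put $t_j=\lceil4s_j4^j/c\rceil$. By Markov's inequality, $G_j'=G_j\cap\{\tau\le t_j\}$ has $\mathbb P_x(G_j')\ge cu/2$. Cauchy–Schwarz gives

$$(cu/2)^2\le\mathbb P(G_j')\,\mathbb E[Z_{t_j}^2\mathbf 1_{G_j}]\lesssim\mathbb P(G_j')\,u\,e^{Cs_j}.$$

In the last step we conditioned at time $4^j$; the remaining increments contribute at most $e^{(x-x_*)^2t_j}$. Therefore $\mathbb P(G_j')\gtrsim ue^{-Cs_j}$.

**Adding the risks.** On $G_j'$ we have $4^j/\tau\gtrsim1/s_j$. On every path,

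$$\sum_{j\in\mathcal I:\ 4^j\le\tau}\frac{4^j}\tau\le\frac43\mathbf 1_{E_{j_0}}.$$

Taking expectations and using (9) gives $\sum_{j\in\mathcal I}e^{-Cs_j}/s_j\lesssim1$. Since $s_j\ge c$, there is a constant $C'$ with $\sum_{j\in\mathcal I}e^{1-C's_j}\le1$. By (3),

$$uH_k\le4uH(\mathcal I)\lesssim u\sum_{j\in\mathcal I}\lambda_js_j=\sum_{j\in\mathcal I}v_jm_j.$$

Finally, Lemma 5(a) gives an integer $n_0\lesssim1$ with $v_{j+n_0}\le v_j/2$ for all $j$. The shells $\{h_{j+n_0}<b-x\le h_j\}$ have mass at least $v_j/2$ and overlap at most $n_0$ times. Hence $\sum v_jm_j\le2n_0\,\mathbb E_F\tau$. ∎

### C.3 Information in a tail perturbation

Suppose that

$$F=(1-\pi)F_0+\pi G,\qquad F'=(1-\pi)F_0+\pi G'.\tag{10}$$

Convexity gives $\mathrm{KL}_\tau(F\|F')\le\pi\,\mathrm{KL}_\tau(G\|G')$.

**Lemma 7.** *In (10), suppose that $G,G'$ have densities supported within $O(d)$ of $b$, and that*

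$$\pi\lesssim v(d),\qquad \mathcal W_\infty(G,G')\lesssim\varepsilon,\qquad \mathrm{KL}(G\|G')\lesssim(\varepsilon/d)^2.$$

*Then $\mathrm{KL}_\tau(F\|F')\lesssim\varepsilon^2\,\mathbb E_F\tau/\Gamma$.*

*Proof.* Put $n=4^J$. Record the rewards up to $\tau\wedge n$, and also record $X$ if $\tau>n$. The stopped observations can be simulated from this record in the same way under both hypotheses.

Write the divergence of the record as the integral of the nonnegative function $p\log(p/p')-p+p'$, where $p,p'$ are its two densities. The part on $\{\tau\le n\}$ is at most $\mathrm{KL}_{\tau\wedge n}(G\|G')$. On $\{\tau>n\}$, the likelihood ratio is $(dG/dG')(X)$. Coupling the means and applying Wald's identity to the first part gives

$$\mathrm{KL}_\tau(G\|G')\le\tfrac12\mathcal W_\infty^2(G,G')\sup_x\mathbb E_x(\tau\wedge n)+\mathrm{KL}(G\|G')\sup_x\mathbb P_x(\tau>n).$$

The suprema are over $x$ within $O(d)$ of $b$. By Lemma 4 and (5),

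$$\mathbb E_x(\tau\wedge n)\le\sum_{k\le J}4^{k+1}\mathbb P_x(\tau\ge4^k)\lesssim\mathbb E_F\tau\sum_{k\le J}\frac{4^k}{H_k}\lesssim\frac{4^J\,\mathbb E_F\tau}{H_J}.$$

Also $\mathbb P_x(\tau>n)\lesssim\mathbb E_F\tau/H_J$. Multiplying by $\pi\lesssim v_J$ proves the claim. ∎

### C.4 Information in a multiscale perturbation

Fix a smooth function $\Psi_0:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Given a center $x_1$, put $\Psi_r(x)=\Psi_0((x-x_1)/r)$.

**Lemma 8.** *Let $G$ be uniform on an interval $I\subset[-K,K]$. Let $\Psi=\eta\sum_i\Psi_{r_i}$ be a finite sum with $r_i=r_02^{-i}$, supported in $I$, with $|\Psi'|\le1/8$. If $G'$ has density $(1-\Psi')/|I|$ on $I$, then $\mathrm{KL}_\tau(G\|G')\lesssim\eta^2\,\mathbb E_G\tau$.*

*Proof.* Let $\nu$ be the posterior density under $G$ after $t$ pulls. The likelihood ratio is the martingale $Z_t=1-\int\Psi'\nu\in[7/8,9/8]$, with $Z_0=1$. Hence

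$$\mathrm{KL}_\tau(G\|G')=\mathbb E[Z_\tau-1-\log Z_\tau]\le\mathbb E(Z_\tau-1)^2=\sum_{t\ge0}\mathbb E[\mathbf 1_{\tau>t}(Z_{t+1}-Z_t)^2].$$

It suffices to bound each conditional second moment by $O(\eta^2)$.

Let $x_*$ be a mode of $\nu$ on $I$, and put $\zeta=|(\log\nu)'(x_*)|$ and $\sigma^{-1}=\zeta+\sqrt t+|I|^{-1}$. For $x\in I$,

$$\log\frac{\nu(x)}{\nu(x_*)}=-\zeta|x-x_*|-\frac t2(x-x_*)^2.$$

This is at least $-3/2$ when $|x-x_*|\le\sigma$, and at most $3/2-|x-x_*|/\sigma$ everywhere on $I$. Writing $s=|x-x_*|/\sigma$, we obtain

$$\nu(x)\lesssim\sigma^{-1}e^{-s},\qquad|\nu'(x)|\lesssim\sigma^{-2}(1+s)e^{-s}.$$

Let $\phi$ be smooth and 1-Lipschitz on $I$, with $\int\phi\nu=0$. Then $|\phi(x)|\lesssim\sigma(1+s)$, so $\int\phi^2\nu\lesssim\sigma^2$ and $|(\phi\nu)'|\lesssim1/\sigma$.

The function $\Psi_r'$ is $O(r^{-2})$-Lipschitz. Cauchy–Schwarz and integration by parts give, respectively, the two bounds in

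$$\Big|\int\Psi_r'\phi\nu\Big|\lesssim\min\Big(\frac{\sigma^2}{r^2},\frac r\sigma\Big).$$

Their sum over dyadic $r$ is $O(1)$. Thus $|\operatorname{Cov}_\nu(\Psi',\phi)|\lesssim\eta\operatorname{Lip}(\phi)$ for every smooth $\phi$.

If $Y$ is the next reward, Bayes' rule gives

$$Z_{t+1}-Z_t=-\operatorname{Cov}_\nu(\Psi',\phi_Y),\qquad \phi_Y(x)=\frac{e^{-(Y-x)^2/2}}{\int e^{-(Y-z)^2/2}\nu(z)\,dz}.$$

Since $I\subset[-K,K]$, we have $\operatorname{Lip}(\phi_Y)\lesssim e^{C|Y|}$. This has bounded conditional second moment. ∎

### C.5 Proof of Theorem 3

For offline algorithms, condition on the pull counts and couple the means. As in Lemma 1 of Wang et al. (2022), convexity bounds the transcript divergence by $\frac12\mathcal W_2^2(F,F')\,\mathbb EM$. By the testing inequality in C.1, it suffices to find an alternative with $|g(F')-g(F)|>2\varepsilon$ and $\mathcal W_2^2(F,F')\lesssim1/N_{\rm off}$.

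For online algorithms we use Lemma 3. Let $A\ge3$ be a large constant, fixed below.

**Case 1: $b-q_1\le A\varepsilon$.** Here $d\asymp w\asymp\varepsilon$. Put $D=A\varepsilon$, and let $F'$ be the image of $F$ under

$$T(x)=x+3\varepsilon\min\{1,(x-b+2D)_+/D\}.$$

For small $\varepsilon$, we have $b-2D>x_0$. Since $1\le T'\le1+3/A$, the ratios in Assumption 1 change by a factor of at most $1+3/A$. Thus $F'$ is $2K$-regular. Moreover,

$$g(F')=g(F)+3\varepsilon,\qquad \mathcal W_\infty(F,F')\le3\varepsilon,\qquad \mathcal W_2^2(F,F')\le9\varepsilon^2v(2D)\lesssim1/N_{\rm off}.$$

In (10), let $G$ be $F$ conditioned on $[b-2D,b]$, and let $G'$ be its image under $T$. A point of $[b-2D,b]$ has its preimage at distance between $3\varepsilon$ and $2D$ from $b$. The density of $G'$ is therefore $\gtrsim1/\varepsilon$ on the support of $G$. The density of $G$ at $b-t$ is $\lesssim\varepsilon^{-1}(t/\varepsilon)^{1/K-1}$. Consequently,

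$$\mathrm{KL}(G\|G')\lesssim1+\int_0^1s^{1/K-1}\log(1/s)\,ds\lesssim1\asymp(\varepsilon/d)^2.$$

Lemmas 7 and 3 give $\mathbb E_FM\gtrsim\Gamma\varepsilon^{-2}\log(1/\delta)$, and $\Gamma\varepsilon^{-2}\asymp N_{\rm on}$ in this case.

**Case 2: $d=b-q_1>A\varepsilon$.** Put $x_1=F^{-1}((\alpha_1+\alpha_2)/2)\in S$. Then $F(x_1)\ge1/2$ and $p_1/2\le1-F(x_1)\le p_1$. By Lemma 5(a,c), there is an interval $I=[x_1-c_0d,x_1+c_0d]$ on which $f\asymp v(d)/d$. Let $\bar f=\inf_If$ and $r_*=c_0\min(d,Aw)$.

For $n$ scales $r_i=r_02^{-i}$ in $[r_*,c_0d]$, define

$$\Psi=\frac{A_1\varepsilon}n\sum_{i<n}\Psi_{r_i},\qquad F'=F-\bar f\,\Psi.$$

We have $|\Psi'|\lesssim A_1\varepsilon/r_*\lesssim A_1/A$. Once $A_1$ is fixed, we can choose $A$ so that $|\Psi'|\le1/8$. The ratio of the two densities then lies in $[7/8,9/8]$, so $F'$ is $2K$-regular.

The monotone transport from $F$ to $F'$ preserves $I$ and is the identity outside it. It moves $x$ to the right by an amount $\asymp\Psi(x)$, with constants independent of $A$ and $A_1$, because both densities are comparable to $\bar f$ on $I$.

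Each $r_i$ is at least $c_0w$. By Lemma 5(d), a constant fraction of the mass of $S$ lies within $r_i/2$ of $x_1$. If $S$ is a point, then $\Psi(x_1)=A_1\varepsilon$. In both situations $g(F')-g(F)\gtrsim A_1\varepsilon$. Fix $A_1$ so that this difference exceeds $2\varepsilon$, and then fix $A$. We also have

$$\mathcal W_\infty(F,F')\lesssim\varepsilon,\qquad \mathcal W_2^2(F,F')\lesssim\varepsilon^2\bar fr_0.$$

Three choices of scales finish the proof.

1. Take $n=1$ and $r_0=r_*\asymp w$. Then $\mathcal W_2^2(F,F')\lesssim1/N_{\rm off}$, which gives the offline bound.
2. Take $n=1$ and $r_0=c_0d$. In (10), let $G,G'$ be $F,F'$ conditioned on $I$. Their density ratio lies in $[7/8,9/8]$ and is $1+O(\varepsilon/d)$, so $\mathrm{KL}(G\|G')\lesssim(\varepsilon/d)^2$. Lemmas 7 and 3 give $\mathbb E_FM\gtrsim\Gamma\varepsilon^{-2}\log(1/\delta)$.
3. Take $r_0=c_0d$ and $n=1+\lfloor\log_2(c_0d/r_*)\rfloor\asymp1+\log(d/w)$. In (10), let $G$ be uniform on $I$ and $\pi=\bar f|I|$. Lemma 8 and $\pi\,\mathbb E_G\tau\le\mathbb E_F\tau$ give $\mathrm{KL}_\tau(F\|F')\lesssim(\varepsilon/n)^2\,\mathbb E_F\tau$. Lemma 3 gives $\mathbb E_FM\gtrsim\varepsilon^{-2}\log^2(d/w)\log(1/\delta)$.

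For the online bound, use whichever of the last two alternatives gives the larger value. ∎

### C.6 Proofs of the corollaries

*Corollary 1.* The tail condition implies Lemma 5(a) and $v(1)\gtrsim1$. The upper bounds therefore follow from Lemma 1 and, online, the interleaving argument in B.4.

For the lower bounds, take $b=0$ and $v(t)=\min(1,\sqrt{c_1c_2}\,t^\beta)$. This distribution is $K$-regular for some $K$. The alternative in Case 1 has its tail function between $v(t/(1+3/A))$ and $v(t)$. For large $A$ and small $\varepsilon$, both distributions belong to the stated class. ∎

*Corollary 2.* Suppose the recommended arm has mean at least $b-\varepsilon$ with probability at least $1/2$. Take $d=\varepsilon$ and append $4^J$ pulls of that arm. Let $\tau_i$ be the resulting number of pulls of arm $i$. Conditioning as in C.1 and applying Lemma 4 gives

$$\frac12\le\sum_i\mathbb P(X_i\ge b-\varepsilon,\ \tau_i\ge4^J)\lesssim\frac{v(\varepsilon)}{H_J}\sum_i\mathbb E\tau_i\le\frac{v(\varepsilon)}{H_J}(n+4^J).$$

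Thus $n+\varepsilon^{-2}\gtrsim\varepsilon^{-2}\log\frac1\varepsilon\log\log\frac1\varepsilon$. This fails for $\varepsilon=c\sqrt{\log n\log\log n/n}$ when $c$ is small and $n$ is large. ∎
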